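# A Stochastic Ordering of Singular Wishart Eigenvalues and its Application to Precision Estimation on the Sample Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wishart matrix whose dimension $p$ exceeds its degrees of freedom $n$ leaves $p-n$ directions unobserved. In this article, its nonzero eigenvalues are shown to give an exact one-sided bound for the precision in those directions. Among all covariance matrices with a given trace of the precision matrix, the spherical one makes these eigenvalues, and even all their spacings, jointly stochastically smallest. The ordering of the eigenvalues holds for every covariance matrix if and only if $n\le p+1$. For $p\ge n+4$, we determine exactly which multiples of the reciprocal arithmetic, geometric or harmonic mean of the eigenvalues improve a singular precision estimator under the Frobenius loss when they are placed on the null space. For the same dimensions and loss, the ridge estimator based on the harmonic mean dominates the Moore-Penrose estimator, both with multiplier $p-n-3$, if and only if $2p\ge 3n-1$. Finally, exact lower confidence bounds for the trace of the precision matrix are given for $p>n$.

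*Key words and phrases:* Coupling, dominance property, Dyson Brownian motion, eigenvalue spacings, Moore-Penrose inverse, precision matrix, ridge estimator, singular Wishart, stochastic order.

## 1 Introduction

An estimator of a precision matrix based on fewer observations than variables has to assign a value to the directions orthogonal to the sample. The Moore-Penrose inverse assigns zero, while a ridge estimator with a small ridge parameter assigns a very large number. In this paper, we ask how much precision the data guarantee in these directions when nothing is assumed about the covariance matrix.

To fix the notation, let $Y=(y_1,\dots,y_n)$ have i.i.d. columns from $\mathcal N_p(0,\Sigma)$, where $\Sigma>0$ and $p\ge2$. Put $W=YY^t\sim\mathcal W_p(\Sigma,n)$ and $V=Y^tY$. When $q=p-n>0$, write

$$W=H_1LH_1^t,\qquad W^+=H_1L^{-1}H_1^t,\qquad Q=I_p-H_1H_1^t,$$

where $H_1=(h_1,\dots,h_n)$ has orthonormal columns and $L=\mathrm{diag}(\ell_1,\dots,\ell_n)$ with $\ell_1>\dots>\ell_n>0$. Let $\ell=(\ell_1,\dots,\ell_n)$. We call $\Sigma$ spherical if it is a multiple of $I_p$, and we denote the average precision by

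$$\omega=p^{-1}\mathrm{tr}\,\Sigma^{-1}.$$

Kubokawa and Srivastava (2005) established a Stein-Haff identity for this model and used it to improve on multiples of $W^+$ under the losses

$$L_k(\delta,\Sigma)=\mathrm{tr}\,(\delta-\Sigma^{-1})^2W^k,\qquad k=0,1,2 .$$

Their identity involves only the range of $W$, and the $L_1$- and $L_2$-losses do not change when a multiple of $Q$ is added to $\delta$. Their nonsingular estimators are justified only under these two losses. Their improved estimators under the Frobenius loss $L_0$ all vanish on the null space. Later work, such as Ledoit and Wolf (2021) and Bodnar and Parolya (2024), selects nonsingular estimators by large-dimensional asymptotics, under conditions on the spectrum of $\Sigma$.

Our main result is that, for $p>n$ and a given $\omega$, the nonzero eigenvalues of $W$ and all their spacings are jointly stochastically smallest when $\Sigma$ is spherical. Hence an estimate of precision that decreases in the eigenvalues, and is calibrated under sphericity, is conservative for every $\Sigma$.

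Several earlier comparisons are related. Monotonicity in the population eigenvalues (Anderson and Das Gupta, 1964) orders the sample eigenvalues with the largest eigenvalue of $\Sigma^{-1}$ in place of the average $\omega$. For $n=1$, the inequality of Okamoto (1960) gives more than our result, since it allows $|\Sigma|^{-1/p}$ in place of $\omega$. A bound for the mean of $\mathrm{tr}\,W^+$ in terms of $\mathrm{tr}\,\Sigma^{-1}$ appears in Ayme and Loureiro (2025, Appendix H). The closest work is the preprint arXiv:2612.20596, which fixes the trace of the precision matrix and compares lower tail probabilities of the smallest eigenvalue in the square case. Our comparison concerns the joint law of the whole spectrum, for every $p>n$. It is a matrix counterpart of the ordering of spacings of heterogeneous exponential variables due to Pledger and Proschan (1971) and Kochar and Korwar (1996).

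The proof couples two diffusions through a common Brownian motion. This device was used for singular values by Śniady (2002) and Matsuda (2026). That it preserves the order of the gaps in Dyson Brownian motion was shown by Tsai (2016); see also Mangoubi and Vishnoi (2023). The additional idea here is to treat the zero eigenvalue as one more moving particle, of mass $p-n$. With this choice, a departure from sphericity increases the drift of every gap, including the gap between $\ell_n$ and zero.

The ordering is stated in Section 2, together with the range of dimensions in which it holds. In Section 3, we give necessary and sufficient conditions for dominance under the $L_0$-loss, first for estimators completed on the null space and then for a ridge estimator. Confidence bounds are treated in Section 4. All the proofs are in the Appendix.

## 2 Stochastic ordering of the eigenvalues

For random vectors, $X\ge_{st}X'$ means that $E[g(X)]\ge E[g(X')]$ for every bounded measurable $g$ that is nondecreasing in each coordinate. Equivalently, the two vectors can be constructed on one probability space with $X\ge X'$ coordinatewise. This order is preserved under weak limits (Kamae, Krengel and O'Brien, 1977).

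Let $\ell^0$ be the vector of ordered nonzero eigenvalues of a $\mathcal W_p(I_p,n)$ matrix. The subscript $I$ on a probability or an expectation means that $\Sigma=I_p$.

### 2.1 Ordering of the spacings

**Proposition 2.1** *Assume that $p>n$, and put $\ell_{n+1}=\ell^0_{n+1}=0$. For every $\Sigma>0$, the vectors $\ell$ and $\ell^0$ can be constructed on one probability space so that, almost surely,*

$$\omega(\ell_i-\ell_{i+1})\ \ge\ \ell_i^0-\ell_{i+1}^0,\qquad i=1,\dots,n. \tag{2.1}$$

*In particular, $\omega\ell\ge_{st}\ell^0$.*

Thus any probabilistic lower bound for the eigenvalues or the gaps of a white Wishart matrix holds for $\omega W$ with the same constants. For example, Theorem II.13 of Davidson and Szarek (2001) states that $P\{(\ell_n^0)^{1/2}\le\sqrt p-\sqrt n-t\}\le e^{-t^2/2}$. It follows that, for every $\Sigma$ and $0<t<\sqrt p-\sqrt n$, the operator norm of $W^+$ satisfies

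$$P\left\{\|W^+\|\le\frac{\mathrm{tr}\,\Sigma^{-1}}{p(\sqrt p-\sqrt n-t)^2}\right\}\ge1-e^{-t^2/2}.$$

### 2.2 The range of dimensions

The ordering extends exactly two steps beyond the singular case. It fails as soon as $W^{-1}$ has a finite mean.

**Proposition 2.2** *Let $\ell$ and $\ell^0$ consist of the $\min(n,p)$ nonzero eigenvalues.*

(a) *If $n\le p+1$, then $\omega\ell\ge_{st}\ell^0$ for every $\Sigma$. Moreover, $V$ can be coupled with $V^0\sim\mathcal W_n(I_n,p)$ so that $\omega V-V^0$ is nonnegative definite.*

(b) *If $n\ge p+2$, then $\omega\ell\ge_{st}\ell^0$ holds only for spherical $\Sigma$.*

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$, and let $z_1,\dots,z_p$ be i.i.d. $\mathcal N_n(0,I_n)$. Part (a) says that, for $p\ge n-1$,

$$\sum_{k=1}^p\sigma_kz_kz_k^t\quad\text{is stochastically larger than}\quad\frac{p}{\sum_k\sigma_k^{-1}}\sum_{k=1}^pz_kz_k^t$$

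in the Loewner order.

For $n=p+1$, the variables $\omega\ell_p$ and $\ell_p^0$ have the same exponential law, a classical fact that reappears in the proof. In that case the factor $\omega$ cannot be reduced for any $\Sigma$. We do not determine the best factor for fixed $1<n\le p$, nor whether (2.1) holds for $n=p$.

## 3 Estimation of the precision matrix on the null space

Assume that $p>n$, and write $R_0(\Sigma,\delta)=E[L_0(\delta,\Sigma)]$. Let $\delta$ be a symmetric estimator with $\delta Q=0$. Examples are the multiples of $W^+$ and all the improved estimators in Section 2.2 of Kubokawa and Srivastava (2005). For a scalar function $\phi(\ell)$, the estimator $\delta+\phi Q$ has the same $L_1$- and $L_2$-losses as $\delta$, whereas

$$E[L_0(\delta+\phi Q,\Sigma)-L_0(\delta,\Sigma)\mid\ell]=q\phi(\phi-2\tau_0),\qquad \tau_0=q^{-1}E[\mathrm{tr}\,Q\Sigma^{-1}\mid\ell]. \tag{3.1}$$

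The ideal value on the null space is therefore $\tau_0$. We show in Lemma A.2 that $\tau_0\ge\omega$, which connects this problem with Section 2.

### 3.1 Completion of singular estimators

We call a positive function $\hat\lambda(\ell)$ a *monotone ridge function* if it is nondecreasing in $\ell$ and homogeneous of degree one. The ridge functions of Kubokawa and Srivastava (2005, Section 3) are all of this kind. They are the multiples of the three means

$$\hat\lambda_A=\frac1n\sum_{i=1}^n\ell_i,\qquad\hat\lambda_G=\Big(\prod_{i=1}^n\ell_i\Big)^{1/n},\qquad\hat\lambda_H=\frac n{\sum_{i=1}^n\ell_i^{-1}},$$

and the root $\hat\lambda_M$ of the equation $\sum_i\lambda/(\lambda+\ell_i)=b$, where $0<b<n$. Another example is $\ell_n$. Consider the completed estimator

$$\delta(c,\hat\lambda)=\delta+\frac c{\hat\lambda}\,Q. \tag{3.2}$$

For every monotone ridge function, the completion is least likely to reduce the conditional risk under sphericity.

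**Proposition 3.1** *Assume that $p>n$, that $c>0$ and that $\hat\lambda$ is a monotone ridge function. For $\phi=c/\hat\lambda$, the conditional risk difference* (3.1) *is negative with probability at least $P_I(\hat\lambda>c/2)$. Equality holds for spherical $\Sigma$.*

For the three means, sphericity also decides dominance. Put $c^*=E_I[\hat\lambda^{-1}]/E_I[\hat\lambda^{-2}]$. For $q\ge4$, its values are

$$c_A^*=p-\frac4n,\qquad c_G^*=\frac{2\,\Gamma_n(p/2-1/n)}{\Gamma_n(p/2-2/n)},\qquad c_H^*=\frac{nq(q-3)}{n(q-2)+2}, \tag{3.3}$$

where $\Gamma_n$ is the multivariate gamma function.

**Proposition 3.2** *Assume that $p\ge n+4$, and that $\delta$ is symmetric, satisfies $\delta Q=0$ and has finite $L_0$-risk. Let $\hat\lambda$ be $\hat\lambda_A$, $\hat\lambda_G$ or $\hat\lambda_H$. Then, for $c>0$,*

$$R_0(\Sigma,\delta(c,\hat\lambda))-R_0(\Sigma,\delta)\le q\,c\,(c-2c^*)\,E[\hat\lambda^{-2}], \tag{3.4}$$

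*with equality if and only if $\Sigma$ is spherical. Consequently, $\delta(c,\hat\lambda)$ dominates $\delta$ under the $L_0$-loss if and only if $0<c\le2c^*$.*

If $\delta$ is positive definite on the range of $W$, the improved estimator is positive definite. The gain can be large. At a spherical $\Sigma$, the null space contributes $q\omega^2$ to the risk of $\delta$. Since $E_I[\hat\lambda_H^{-1}]=1/(q-1)$, the estimator $\delta(c_H^*,\hat\lambda_H)$ removes the fraction $c_H^*/(q-1)$ of this contribution. For $p=100$ and $n=50$, we have $c_H^*\approx48.9$, and the fraction is $0.998$.

### 3.2 Dominance property of a ridge estimator under the $L_0$-loss

Proposition 3.3 of Kubokawa and Srivastava (2005) shows that $p\{W+(b/n)\hat\lambda_HI_p\}^{-1}$ dominates $pW^+$ under the $L_2$-loss for $0<b\le2(n-1)/p$. This estimator has the form (3.2) with $c=np/b>p^2/2$, whereas $2c_H^*<2q$. Hence, for $q\ge4$ and spherical $\Sigma$, its value on the null space is worse than zero under the $L_0$-loss. In the numerical example above, $c$ exceeds $5000$, while dominance requires $c<98$.

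This suggests a much larger ridge parameter. We take the harmonic mean itself and compare

$$\delta^H=(p-n-3)(W+\hat\lambda_HI_p)^{-1}\qquad\text{with}\qquad\delta_0=(p-n-3)W^+,$$

the latter being the benchmark for the $L_0$-loss in that paper.

**Proposition 3.3** *Assume that $p\ge n+4$. The ridge estimator $\delta^H$ dominates $\delta_0$ under the $L_0$-loss if and only if $2p\ge3n-1$. In that case its risk is strictly smaller for every $\Sigma$.*

## 4 Application to confidence bounds

The $L_1$-risk contains the term $n\,\mathrm{tr}\,\Sigma^{-1}$, which the singular Stein-Haff identity leaves unestimated. Proposition 2.1 gives exact lower confidence bounds for this trace.

For a monotone ridge function and $0<\alpha<1$, define $k_\alpha$ by $P_I(\hat\lambda<k_\alpha)=\alpha$. For a given function $\hat\lambda$, this constant depends only on $n$, $p$ and $\alpha$.

**Proposition 4.1** *Assume that $p>n$. For every monotone ridge function $\hat\lambda$,*

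$$\min_{\Sigma>0}P\{\mathrm{tr}\,\Sigma^{-1}\ge pk_\alpha/\hat\lambda\}=1-\alpha. \tag{4.1}$$

*On the other hand, $\inf_{\Sigma>0}P\{\mathrm{tr}\,\Sigma^{-1}\le U(Y)\}=0$ for every real-valued statistic $U$.*

The second statement shows that a bound valid for all $\Sigma$ has to be one-sided. Since $\tau_0\ge\omega$, the quantity $k_\alpha/\hat\lambda$ is also a lower bound for the ideal null-space value $\tau_0$, with minimum coverage $1-\alpha$.

For $\hat\lambda_A$, (4.1) already follows from Okamoto's inequality, but that bound tends to zero when a single variance becomes large. The bounds based on $\hat\lambda_H$ or $\ell_n$ have positive limits when as many as $n-1$ eigenvalues of $\Sigma$ tend to infinity. They are therefore the natural choices for data with strong factors.

## A Appendix

We first prove three lemmas, which lead to a weighted form of Proposition 2.1, and then derive the propositions.

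### A.1 A comparison lemma for the singular Wishart distribution

**Lemma A.1** *Let $M$ be a symmetric positive definite $n\times n$ matrix with nonpositive off-diagonal entries. Let $u(s)$ and $v(s)$ be smooth functions on $(0,\infty)^n$ such that $e^u$ and $e^{u+v}$ are integrable. Assume that*

(a) *$(M\nabla u)_i$ is nondecreasing in $s_k$ for all $k\ne i$;*

(b) *$(M\nabla v)_i\ge0$ for all $i$.*

*Then the distribution with density proportional to $e^{u+v}$ is stochastically larger than the one with density proportional to $e^u$.*

**Proof.** For $0<\varepsilon<1$, define on the cube $C=(\varepsilon,1/\varepsilon)^n$ the barrier

$$\Psi(s)=\sum_k\psi(s_k),\qquad\psi(t)=\frac\varepsilon{t-\varepsilon}+\frac\varepsilon{1/\varepsilon-t}.$$

Put $u_0=u-\Psi$ and $u_1=u+v-\Psi$, and let $\mu_j$ have density proportional to $e^{u_j}$ on $C$. By dominated convergence, $\mu_0$ and $\mu_1$ tend to the two given distributions as $\varepsilon\to0$. It thus suffices to compare them for a fixed $\varepsilon$. Since $-M_{ik}\psi''\ge0$ for $k\ne i$, the function $u_0$ also satisfies (a).

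Consider the two diffusions

$$dS_j=M\nabla u_j(S_j)\,dt+(2M)^{1/2}dB,\qquad j=0,1,$$

with the same starting point in $C$ and the same Brownian motion $B$. Their generators are $\mathcal A_jf=e^{-u_j}\mathrm{div}(e^{u_j}M\nabla f)$. The gradients of $u$ and $v$ are bounded on $C$, so that

$$\mathcal A_j\Psi\le K\Big\{\sum_k\psi''(s_k)+|\nabla\Psi|\Big\}-\kappa|\nabla\Psi|^2$$

for some $K,\kappa>0$. At a small distance $d$ from the boundary, the first term is $O(d^{-3})$, while $|\nabla\Psi|^2$ is of order $d^{-4}$. Hence $\Psi\to\infty$ and $\mathcal A_j\Psi\to-\infty$ at the boundary.

By the Lyapunov criterion for nondegenerate diffusions, $S_j$ never leaves $C$, and its law converges to a unique stationary distribution (Khasminskii, 2012, Chapters 3 and 4, after mapping $C$ diffeomorphically onto $\mathbb R^n$). The divergence form of $\mathcal A_j$ identifies this distribution as $\mu_j$ (Kent, 1978).

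The Brownian terms cancel in $D=S_1-S_0$. Therefore $D(0)=0$ and

$$D'=J(t)D+M\nabla v(S_1),\qquad J(t)=\int_0^1M\nabla^2u_0(S_0+rD)\,dr .$$

The matrix $J(t)$ is continuous and has nonnegative off-diagonal entries. On a bounded time interval, choose $\rho$ so that all entries of $J+\rho I_n$ are nonnegative. Then $e^{\rho t}D$ solves a linear equation with nonnegative coefficients and, by (b), a nonnegative forcing term. Its Picard iterates are nonnegative, so $S_1(t)\ge S_0(t)$ for all $t$. Letting $t\to\infty$ gives $\mu_1\ge_{st}\mu_0$. ■

We now turn to the Wishart distribution. Let $dH$ be the Haar probability measure on the orthogonal group $O(p)$, and define

$$G(x)=\log\int\exp\Big\{-\frac12\mathrm{tr}\,(\Sigma^{-1}-\omega I_p)H\,\mathrm{diag}(x)H^t\Big\}dH,\qquad x\in\mathbb R^p.$$

This function is smooth, convex and symmetric in its arguments. Since $\mathrm{tr}(\Sigma^{-1}-\omega I_p)=0$, it is unchanged when a constant is added to all coordinates of $x$.

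For $p>n$, the joint density of $(\ell,H_1)$, with respect to Lebesgue measure and the invariant measure on the Stiefel manifold, is proportional to

$$\prod_i\ell_i^{(q-1)/2}\prod_{i<j}(\ell_i-\ell_j)\exp\Big\{-\frac12\mathrm{tr}\,\Sigma^{-1}H_1LH_1^t\Big\}$$

(Srivastava, 2003). Hence the density of $\ell$ is proportional to

$$\prod_i\ell_i^{(q-1)/2}\prod_{i<j}(\ell_i-\ell_j)\exp\Big\{-\frac\omega2\sum_i\ell_i+G(\ell,0)\Big\}, \tag{A.1}$$

where $(\ell,0)$ is $\ell$ followed by $q$ zeros. Replacing $\Sigma^{-1}$ by its smallest eigenvalue bounds this density by a multiple of a spherical one. Thus a homogeneous function of $\ell$ that is integrable for $\Sigma=I_p$ is integrable for every $\Sigma$. In particular, $E[\ell_n^{-2}]<\infty$ for $q\ge4$.

Put $\tau_i=E[h_i^t\Sigma^{-1}h_i\mid\ell]$ for $i=1,\dots,n$, and let $\tau_0$ be as in (3.1). Then

$$\sum_{i=1}^n\tau_i+q\tau_0=p\omega. \tag{A.2}$$

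The next lemma is a singular version of the kind of ordering used by Sheena and Takemura (1992).

**Lemma A.2** *For $p>n$, we have $0<\tau_1\le\dots\le\tau_n\le\tau_0$ and $\tau_0\ge\omega$. If $\Sigma$ is not spherical, then $\tau_0>\omega>\tau_1$.*

**Proof.** At $x=(\ell,0)$, the derivative $\partial G/\partial x_i$ equals $(\omega-\tau_i)/2$ for $i\le n$. By symmetry, it equals $(\omega-\tau_0)/2$ for $i>n$. A symmetric convex function satisfies $\partial G/\partial x_i\ge\partial G/\partial x_j$ whenever $x_i\ge x_j$. This gives the ordering, and (A.2) gives $\tau_0\ge\omega$.

Suppose that $\tau_0=\omega$ at some $\ell$. Then all $\tau_i$ equal $\omega$, so $\nabla G(x)=0$. The function $t\mapsto G(tx)$ is the cumulant generating function of

$$\zeta(H)=-\tfrac12\mathrm{tr}\,(\Sigma^{-1}-\omega I_p)H\,\mathrm{diag}(x)H^t,$$

which has mean zero under $dH$. Its derivative vanishes at both $t=0$ and $t=1$, so $\zeta$ is identically zero.

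If $\Sigma$ had two different eigenvalues, we could take for $H$ a matrix of eigenvectors whose first and last columns belong to them. Interchanging these columns would change $\zeta$, because $x_1>x_p$. Hence $\Sigma$ is spherical. Finally, $\tau_0>\omega$ implies $\tau_1<\omega$ by (A.2). ■

**Lemma A.3** *Let $p>n$, $0\le\gamma\le q$ and $m\ge0$. On the set $\ell_1>\dots>\ell_n>\ell_{n+1}=0$, put $v=G(\ell,0)$ and*

$$u=\gamma\sum_i\log\ell_i+\sum_{i<j\le n}\log(\ell_i-\ell_j)-m\log\mathrm{tr}\,L-\frac\omega2\,\mathrm{tr}\,L .$$

*Assume that $e^u$ and $e^{u+v}$ are integrable. Then the vector of spacings $s_i=\ell_i-\ell_{i+1}$, $i=1,\dots,n$, is stochastically larger under the density proportional to $e^{u+v}$ than under the density proportional to $e^u$.*

**Proof.** The map from $\ell$ to $s\in(0,\infty)^n$ has Jacobian one. Let $M$ be the tridiagonal matrix with diagonal $(2,\dots,2,1+1/q)$ and with $-1$ on the two adjacent diagonals. It is positive definite, since

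$$z^tMz=z_1^2+\sum_{i=2}^n(z_i-z_{i-1})^2+z_n^2/q .$$

Write $\partial_i=\partial/\partial\ell_i$, and let $\nabla$ be the gradient in $s$. From $\partial/\partial s_k=\partial_1+\dots+\partial_k$, we get

$$(M\nabla f)_i=\partial_if-\partial_{i+1}f\quad(i<n),\qquad(M\nabla f)_n=\partial_nf+\frac1q\sum_{j=1}^n\partial_jf .$$

Since $\partial_iv=(\omega-\tau_i)/2$, equation (A.2) gives

$$(M\nabla v)_i=\frac{\tau_{i+1}-\tau_i}2\quad(i<n),\qquad(M\nabla v)_n=\frac{\tau_0-\tau_n}2 .$$

These are nonnegative by Lemma A.2, which verifies condition (b) of Lemma A.1.

To verify (a), first let $i<n$. Then

$$(M\nabla u)_i=\frac2{s_i}-\sum_{j\le n,\ j\ne i,i+1}\frac{s_i}{|\ell_j-\ell_i|\,|\ell_j-\ell_{i+1}|}-\frac{\gamma s_i}{\ell_i\ell_{i+1}} .$$

In each subtracted term the denominator is a product of two sums of spacings, and $\gamma\ge0$. So the expression is nondecreasing in $s_k$ for $k\ne i$. For the last component,

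$$(M\nabla u)_n=\frac{\gamma(1+1/q)}{s_n}+\sum_{j<n}\Big(\frac\gamma{q\ell_j}-\frac1{\ell_j-\ell_n}\Big)-\Big(1+\frac nq\Big)\Big(\frac m{\mathrm{tr}\,L}+\frac\omega2\Big).$$

Increasing $s_k$ with $k<n$ increases $\ell_1,\dots,\ell_k$ and fixes the other eigenvalues. The derivative of the $j$th summand in $\ell_j$ is $(\ell_j-\ell_n)^{-2}-(\gamma/q)\ell_j^{-2}$, which is nonnegative because $\gamma\le q$. The last term is also nondecreasing. Lemma A.1 now applies. ■

### A.2 Proofs of the propositions

**Proof of Proposition 2.1.** Apply Lemma A.3 with $\gamma=(q-1)/2$ and $m=0$. By (A.1), the two densities are those of $\ell$ and $\ell^0/\omega$. This proves (2.1), and summing the spacings gives the ordering of the eigenvalues. ■

**Proof of Proposition 2.2.** First let $n=p+1$. By Theorem 3.2.18 of Muirhead (1982), the density of $(\ell_1,\dots,\ell_p)$ is proportional to

$$\prod_{i<j}(\ell_i-\ell_j)\exp\Big\{-\frac\omega2\sum_i\ell_i+G(\ell)\Big\}.$$

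Put $x_i=\ell_i-\ell_p$ for $i<p$. The translation invariance of $G$ turns this into

$$e^{-p\omega\ell_p/2}\times\prod_{i<p}x_i\prod_{i<j<p}(x_i-x_j)\exp\Big\{-\frac\omega2\sum_{i<p}x_i+G(x,0)\Big\}.$$

Thus $\ell_p$ is independent of $x$, and the law of $\omega\ell_p$ does not depend on $\Sigma$. Lemma A.3 applies to the second factor, with $p-1$ variables, $q=\gamma=1$ and $m=0$. Hence $\omega\ell\ge_{st}\ell^0$.

We now have this ordering for $n<p$ and for $n=p+1$. The law of $V$ is invariant under orthogonal conjugation. So $V$ can be generated by conjugating the diagonal matrix of its eigenvalues by an independent Haar matrix. Using coupled eigenvalues and the same Haar matrix for $V$ and $V^0$ makes $\omega V-V^0$ nonnegative definite.

For $n=p$, delete the last row and column of the coupled matrices for $n=p+1$. The difference remains nonnegative definite, and Weyl's inequality orders the eigenvalues. This proves (a).

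For $n\ge p+2$, the formula $E[W^{-1}]=\Sigma^{-1}/(n-p-1)$ shows that $\sum_i(\omega\ell_i)^{-1}$ and $\sum_i(\ell_i^0)^{-1}$ have the same finite mean. A coupling with $\omega\ell\ge\ell^0$ must therefore have $\omega\ell=\ell^0$ almost surely. Taking expected traces gives $\mathrm{tr}\,\Sigma\cdot\mathrm{tr}\,\Sigma^{-1}=p^2$, so $\Sigma$ is spherical. ■

**Proof of Proposition 3.1.** The difference (3.1) is negative exactly when $\tau_0\hat\lambda>c/2$. By Lemma A.2 and Proposition 2.1,

$$\tau_0\hat\lambda(\ell)\ge\hat\lambda(\omega\ell)\ge_{st}\hat\lambda(\ell^0).$$

For spherical $\Sigma$, all three variables have the same law. ■

**Proof of Proposition 3.2.** By (3.1), it suffices to prove that

$$E[\tau_0\hat\lambda^{-1}]\ge c^*E[\hat\lambda^{-2}], \tag{A.3}$$

with equality exactly for spherical $\Sigma$. This gives (3.4) and settles all $c>0$. For $c\le0$, (3.1) is nonnegative.

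Let $\hat\lambda$ be $\hat\lambda_A$ or $\hat\lambda_G$. The density (A.1), multiplied by $\hat\lambda^{-1}$, has the form required in Lemma A.3, with

$$(\gamma,m)=\Big(\frac{q-1}2,\,1\Big)\qquad\text{or}\qquad(\gamma,m)=\Big(\frac{q-1}2-\frac1n,\,0\Big),$$

respectively. The function $\hat\lambda^{-1}$ is nonincreasing in the spacings. Comparing its expectations under the two weighted densities gives

$$\frac{E[\hat\lambda^{-2}]}{E[\hat\lambda^{-1}]}\le\frac{\omega^2E_I[\hat\lambda^{-2}]}{\omega E_I[\hat\lambda^{-1}]}=\frac\omega{c^*}.$$

Together with Lemma A.2, this yields (A.3) and its equality case. The values $c_A^*$ and $c_G^*$ follow from the facts that $\mathrm{tr}\,V^0\sim\chi^2_{np}$ and $E|V^0|^r=2^{nr}\Gamma_n(p/2+r)/\Gamma_n(p/2)$.

For $\hat\lambda_H$, we combine Lemma A.2 with the Stein-Haff identity of Kubokawa and Srivastava (2005, Lemma A.1):

$$E\Big[\sum_i\phi_i\tau_i\Big]=\sum_iE\Big[(q-1)\frac{\phi_i}{\ell_i}+2\frac{\partial\phi_i}{\partial\ell_i}+2\sum_{j>i}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}\Big]. \tag{A.4}$$

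We use it only for smooth functions $\phi_i=O(\ell_n^{-1})$ with derivatives of order $O(\ell_n^{-2})$. For $q\ge4$, (A.1) shows that all terms are then integrable and that the integration by parts behind (A.4) leaves no boundary terms.

Put $T=\mathrm{tr}\,L^{-1}$ and $T_2=\mathrm{tr}\,L^{-2}$. The choices $\phi_i=T$ and $\phi_i=1/\ell_i$ give

$$E\Big[T\sum_i\tau_i\Big]=E[(q-1)T^2-2T_2],\qquad E\Big[\sum_i\frac{\tau_i}{\ell_i}\Big]=E[(q-2)T_2-T^2]. \tag{A.5}$$

Eliminating $T_2$ and using $\tau_i\le\tau_0$, we get

$$q(q-3)E[T^2]=E\Big[\sum_i\Big\{(q-2)T+\frac2{\ell_i}\Big\}\tau_i\Big]\le\{n(q-2)+2\}E[T\tau_0].$$

By Lemma A.2, equality holds exactly for spherical $\Sigma$. Since $T=n/\hat\lambda_H$, this proves both (A.3) and the formula for $c_H^*$. ■

**Proof of Proposition 3.3.** The condition $2p\ge3n-1$ is the same as $2q\ge n-1$. Write $a=q-3$, $\lambda=\hat\lambda_H$ and $\Delta=R_0(\Sigma,\delta^H)-R_0(\Sigma,\delta_0)$.

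*Sufficiency.* Put $x_i=\lambda/\ell_i$ and $w_i=x_i/(1+x_i)$, so that $\sum_ix_i=n$ and $x_iw_i=x_i-w_i$. Let

$$X=\sum_ix_i^2,\qquad J_1=\sum_i\frac{\tau_i}{\ell_i},\qquad J_2=\sum_i\frac{\tau_i}{\ell_i+\lambda}.$$

Expanding the two losses and conditioning on $\ell$ gives

$$\frac\Delta a=E\Big[\frac a{\lambda^2}\Big(\sum_iw_i^2-X+q\Big)+2J_1-2J_2-\frac{2q\tau_0}\lambda\Big]. \tag{A.6}$$

We treat the last three terms in turn. Let $A=\sum_{i\ne j}x_ix_j$ and $B=\sum_{i\ne j}w_iw_j$. By (A.5),

$$E[J_1]=E[\lambda^{-2}(aX-A)]. \tag{A.7}$$

Next, $\partial\lambda/\partial\ell_i=x_i^2/n$, and $w_i(1+x_i^2/n)\le x_i$ because $x_i\le n$. Hence (A.4) gives

$$\begin{aligned}E[J_2]&=E\Big[\lambda^{-2}\Big\{(q-1)\sum_ix_iw_i-2\sum_iw_i^2\Big(1+\frac{x_i^2}n\Big)-B\Big\}\Big]\\&\ge E\Big[\lambda^{-2}\Big\{a\Big(n-\sum_iw_i\Big)-B\Big\}\Big].\end{aligned} \tag{A.8}$$

Set $\theta=0$ if $2q\ge n$, and $\theta=1$ if $2q=n-1$. Lemma A.2 gives $\tau_0/\lambda\ge J_1/n$. Also, (A.3) and $c_H^*\ge a$ give $E[\tau_0/\lambda]\ge aE[\lambda^{-2}]$. Using these two bounds with the nonnegative weights $n-\theta$ and $2q-n+\theta$, we obtain

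$$2qE[\tau_0/\lambda]\ge(1-\theta/n)E[J_1]+(2q-n+\theta)\,aE[\lambda^{-2}]. \tag{A.9}$$

We also have $2B\le A$. This is trivial for $n=1$. For $n\ge2$, put $m_i=(n-x_i)/(n-1)$. The concavity of $x/(1+x)$ and the fact that $\max(x_i,m_i)\ge1$ give

$$w_i\sum_{j\ne i}w_j\le\frac{x_i(n-x_i)}{(1+x_i)(1+m_i)}\le\frac12x_i(n-x_i),$$

and summing over $i$ proves the claim.

Substituting (A.7)–(A.9) into (A.6) and using $2B\le A$, we arrive at

$$\Delta\le a^2E\Big[\lambda^{-2}\Big\{\sum_ig(x_i)+\frac{\theta X}n-n-q-\theta\Big\}\Big],\qquad g(x)=\frac{x(3x+2)}{(1+x)^2}, \tag{A.10}$$

where $g(x_i)=w_i^2+2w_i$. The function $g$ is less than $3$. It is concave on $[0,\infty)$, since $g''(x)=-8(1+x)^{-3}+6(1+x)^{-4}<0$.

If $\theta=0$, then $\sum_ig(x_i)\le ng(1)=5n/4$. The expression in braces in (A.10) is at most $n/4-q<0$.

If $\theta=1$, then $n=2q+1\ge9$. We claim that

$$g(x)+\frac{x^2}n\le\frac16+\frac{4x}3,\qquad0\le x\le n. \tag{A.11}$$

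For $x\ge9$, this follows from $g(x)<3\le x/3$ and $x^2/n\le x$. For $x\le9$, it suffices to prove it with $n$ replaced by $9$. After multiplication by $18(1+x)^2$, it then reads

$$3-6x-5x^2+20x^3-2x^4\ge0.$$

On $[1,9]$, this holds because $20x^3-2x^4\ge18x^2$. On $[0,1]$, we have $20x^3-2x^4\ge18x^3\ge12x^2-2x$, so the polynomial is at least $3-8x+7x^2>0$. This proves (A.11). Summing it over $i$ bounds the expression in braces by $3n/2-n-q-1=-1/2$. Thus $\Delta<0$ in both cases.

*Necessity.* Take $\Sigma=\mathrm{diag}(tI_{n-1},I_{q+1})$ with $t\ge1$, and write $Y=\Sigma^{1/2}Z$ for a fixed standard normal matrix $Z$. Then $V=tZ_1^tZ_1+Z_2^tZ_2$, where $Z_1$ and $Z_2$ consist of the first $n-1$ and the last $q+1$ rows of $Z$. As $t\to\infty$, the eigenvalues $\ell_1,\dots,\ell_{n-1}$ tend to infinity, and

$$\ell_n\uparrow\xi=|Z_2e|^2\sim\chi^2_{q+1},\qquad\lambda\to n\xi,$$

where $e$ is a unit null vector of $Z_1$.

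Since $\sum_i\ell_ih_i^t\Sigma^{-1}h_i=\mathrm{tr}\,Z^tZ$, we have $h_i^t\Sigma^{-1}h_i\to0$ for $i<n$. Moreover, $\Sigma^{-1}\le I_p$ and $\mathrm{tr}\,\Sigma^{-1}\to q+1$. It follows that $h_n^t\Sigma^{-1}h_n\to1$ and $\mathrm{tr}\,Q\Sigma^{-1}\to q$.

On $h_1,\dots,h_{n-1}$, the eigenvalues of both estimators tend to zero. On $h_n$ and on the null space, those of $\delta^H$ tend to $a/\{(n+1)\xi\}$ and $a/(n\xi)$, while those of $\delta_0$ tend to $a/\xi$ and $0$. All of them are bounded by the value of $a/\ell_n$ at $t=1$, which is square integrable. Dominated convergence and the relation $E[\xi^{-1}]=aE[\xi^{-2}]$ give

$$\lim_{t\to\infty}\Delta=a^2E[\xi^{-2}]\Big\{\frac{n^2}{(n+1)^2}-\frac{q(2n-1)}{n^2}\Big\}.$$

If $2q\le n-2$, then $q(2n-1)/n^2<1-2/n<n^2/(n+1)^2$. The limit is positive, so $\delta^H$ does not dominate $\delta_0$. ■

**Proof of Proposition 4.1.** For $\Sigma=I_p$, the variable $\hat\lambda$ is the product of $\mathrm{tr}\,L\sim\chi^2_{np}$ and an independent positive variable. Its law is therefore continuous, and $k_\alpha$ exists. The event in (4.1) is $\{\hat\lambda(\omega\ell)\ge k_\alpha\}$. By Proposition 2.1, its probability is at least $1-\alpha$, with equality for spherical $\Sigma$.

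For the second statement, let $Y$ be a sample with covariance matrix $\Sigma_\varepsilon=\mathrm{diag}(I_{p-1},\varepsilon)$. Then $V=V_1+\varepsilon zz^t$, where $V_1\sim\mathcal W_n(I_n,p-1)$ and $z\sim\mathcal N_n(0,I_n)$ are independent. Since $p-1\ge n$, the matrix $V_1$ has a density. By the continuity of translation in $L^1$, the law of $V$ converges in total variation as $\varepsilon\to0$.

Let $H$ be an independent Haar matrix in $O(p)$. The conditional law of $HY$ given $V$ does not depend on $\varepsilon$, so the law of $HY$ also converges in total variation. Hence $P\{U(HY)\ge1/\varepsilon\}\to0$. Given $H$, however, $HY$ is a normal sample with covariance matrix $H\Sigma_\varepsilon H^t$, whose inverse has trace greater than $1/\varepsilon$. The average over $H$ of the coverage probability of $U$ thus tends to zero, and so the infimum over $\Sigma$ is zero. ■
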